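# Spending Compute Before the Graph Is Known: Online Reliability Budgets under Exponential Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Reach-weighted water-filling assigns samples to a sub-problem according to how many results will depend on it, so it needs the dependency graph in advance. We determine the cost of dropping this requirement. A known number $n$ of nodes arrive one at a time. Earlier nodes may receive more samples, but delivered outputs are final. We assume a common exponential error curve, continuous allocations, and policies that observe only the graph. We compare with unclipped offline water-filling under its own surrogate loss.

With a fixed budget large enough to avoid clipping on every graph, the optimal competitive ratio is $\Theta(\sqrt n/(\ln n)^{3/2})$. It rises to $(e^{-2}+o(1))\,n/\ln n$ if nodes cannot be revisited. With a fixed loss target instead, it falls to $(e^{-1}+o(1))\ln n$ on trees and $(1+o(1))\ln n$ on DAGs. These ratios also hold for the true loss of deterministic policies when errors are independent and sufficiently rare. Finally, twice the offline budget recovers the offline surrogate loss on every unclipped instance, and no smaller constant factor does.

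## 1 Introduction

An agent builds a library while answering a stream of requests. It has just written a date parser. The parser may never be called again, or half of all later answers may pass through it. The agent can improve the parser at any time, but it cannot withdraw answers already given or recover samples already drawn. How much should it invest now?

Anonymous (2026) answers this question when the graph is given. Let the *reach* $w_v$ count the nodes that depend on $v$, including $v$. Reach weights a surrogate upper bound on expected invalidated work, and water-filling minimizes that surrogate. For equal error rates and no clipping, the gain over uniform allocation is $\mathrm{AM}(w)/\mathrm{GM}(w)$, the ratio of the arithmetic and geometric means of the reaches. That paper lists the given graph among its limitations. In a growing library, such as that of Wang et al. (2023), reach is a fact about the future.

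We ask how close an online policy can come to this benchmark. The answer depends on a choice that makes no difference offline: whether the policy is held to a budget or to a loss target.

**Contributions.** We prove matching upper and lower bounds in the model of Section 3, which has equal exponential rates, known $n$, and no feedback from samples. Table 1 gives the ratios.

1. **A polynomial price for a fixed budget.** Without revisits, the best policy improves the worst-case ratio of uniform allocation by a factor of at most $e+o(1)$. With revisits, the optimal ratio is $\Theta(\sqrt n/(\ln n)^{3/2})$. The policy pays less for new dependents as the revealed graph makes the offline optimum worse.
2. **A logarithmic price for a fixed target.** We find the leading constants for both trees and DAGs. The tree lower bound comes from a depth-first search that backtracks at every scale.
3. **A factor of two in compute.** On unclipped instances, doubling the budget compensates for not knowing the graph. The constant two is optimal.

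**Table 1:** Optimal competitive ratios for the surrogate loss. The first two rows assume $cB\ge n\ln n$, where $c$ is the error rate and $B$ the budget.

| Constraint | Trees | DAGs |
|---|---|---|
| Fixed budget, no revisits | $(e^{-2}+o(1))\,n/\ln n$ | $(e^{-2}+o(1))\,n/\ln n$ |
| Fixed budget | $\Theta(\sqrt n/(\ln n)^{3/2})$ | $\Theta(\sqrt n/(\ln n)^{3/2})$ |
| Fixed loss target | $(e^{-1}+o(1))\ln n$ | $(1+o(1))\ln n$ |

**Roadmap.** Section 3 sets up the problem. Sections 4–6 state the results, and Section 7 discusses their scope. Appendix A contains all proofs.

## 2 Related Work

**Reliability and compute allocation.** Closed-form allocation under exponential unreliability goes back at least to Kettelle (1962). The closest work is Anonymous (2026), from which we take the propagation model, the surrogate, and the AM/GM benchmark. He et al. (2026) weight separate tasks by the consequences of their errors. Wang et al. (2026) allocate during the execution of a workflow whose graph is part of the input. We know of no earlier competitive analysis of reliability budgets on a growing graph.

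**Investment under unknown demand.** A single node faces a version of capital investment (Azar et al., 1999; 2017) or multislope ski rental (Lotker et al., 2012). Those works study the sum of investment and running cost up to constant factors. Our loss is exponential in investment, so a constant factor in spending can change it by a power of $n$. Our nodes also share one constraint.

**Unknown precedence constraints.** Lassota et al. (2023) schedule jobs whose successors are hidden. They obtain constant ratios on out-forests given correct adaptive predictions of downstream weight, against $\Omega(n)$ without predictions. Their objective is weighted completion time. Our policies receive no predictions.

**Techniques.** Pacing a budget against the threat that the input stops is familiar from one-way trading (El-Yaniv et al., 2001). Spreading an allowance over all scales follows universal integer coding (Elias, 1975). Our tree policy uses Blackwell (1956) approachability in the potential form of Hart & Mas-Colell (2001). Reserving half of a resource for uniform allocation also appears in Banerjee et al. (2022).

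## 3 Setup

**Growing graph.** Nodes $1,\dots,n$ arrive in order, and each names its parents among the earlier nodes. In a *tree*, every node after the first has exactly one parent. Write $u\preceq t$ if $u=t$ or $u$ is an ancestor of $t$.

After node $t$ arrives, the policy may add any nonnegative real number of samples to any node present. Adding samples to an earlier node is a *top-up*. Output $t$ is then delivered, and it *uses* the current version of every $u\preceq t$. Node $u$ is used $w_u$ times in total, first on arrival. Its *current reach* is its number of uses so far, including the one about to occur.

**Losses.** A node with $b$ samples errs with probability $e^{-cb}$. Let $\varepsilon_u(t)$ be this probability at output $t$. With independent errors at distinct nodes, the expected number of corrupted outputs and its surrogate are
$$\mathcal L=\sum_t\Big(1-\prod_{u\preceq t}(1-\varepsilon_u(t))\Big),\qquad L=\sum_tS_t,\quad S_t=\sum_{u\preceq t}\varepsilon_u(t).$$
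Always $\mathcal L\le L$. Without top-ups these are the losses of Anonymous (2026).

**Offline benchmark.** A planner who knows the graph $G$ does best to give each node all its samples on arrival. Let $L^\star(G,B)$ and $\mathcal L^\star(G,B)$ be the optimal losses at budget $B$, and put $\beta=cB/n$. The AM–GM inequality gives
$$L^\star(G,B)\ge n\,\mathrm{GM}(w)\,e^{-\beta}.\tag{1}$$
If $\beta\ge\ln\mathrm{GM}(w)$, the allocation $b_u=c^{-1}(\beta+\ln(w_u/\mathrm{GM}(w)))$ is nonnegative and attains equality. We then call the instance *unclipped*. When $\beta\ge\ln n$, every graph is unclipped.

**Policies.** A policy knows $n$, $c$, its constraint, and the graph revealed so far. It does not observe sample outcomes. For a given class of graphs we consider two constraints.

- A *fixed-budget* policy spends at most $B$ on every graph. Its ratio is $\max_G L/L^\star(G,B)$.
- A *fixed-target* policy guarantees $L\le\delta n$ on every graph, where $0<\delta\le1$. If it spends $B_G$ on $G$, its ratio is $\max_G\delta n/L^\star(G,B_G)$.

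In the second case, (1) and $L^\star(G,B_G)\le n$ force the instance to be unclipped. Ratio $R$ therefore means a worst-case excess of exactly $c^{-1}\ln R$ samples per node over an offline planner with the same target.

**Lemma 1 (Randomization and true loss).**

1. *Every randomized policy can be replaced by a deterministic one whose spend equals its expected spend and whose surrogate loss is at most its expected surrogate loss, on every graph. The replacement introduces no top-ups.*
2. *Suppose node errors are independent, and $\beta\ge4\ln n$ (fixed budget) or $\delta\le n^{-2}$ (fixed target). Replacing $L,L^\star$ by $\mathcal L,\mathcal L^\star$ changes the optimal deterministic ratios by a factor $1+o(1)$.*

We therefore work with deterministic policies and the surrogate. Asymptotics are as $n\to\infty$, and $H_n$ is the harmonic number.

## 4 Allocation under a Fixed Budget

We first consider policies that settle each node when it arrives.

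**Theorem 2 (No top-ups).** *Let $cB\ge n\ln n$. The optimal ratio of a fixed-budget policy without top-ups is $(e^{-2}+o(1))\,n/\ln n$, both on trees and on DAGs. Uniform allocation has ratio at most $(e^{-1}+o(1))\,n/\ln n$.*

Depth, sibling counts, and other features visible on arrival thus improve the worst case by only a constant factor. Top-ups change its order.

**Theorem 3 (Top-ups).** *Let $cB\ge n\ln n$. The optimal ratio of a fixed-budget policy is*
$$\Theta\!\left(\frac{\sqrt n}{(\ln n)^{3/2}}\right),$$
*both on trees and on DAGs. It is at most $\sqrt n$ for every $n\ge2$.*

The policy with ratio $\sqrt n$ is simple. Each node starts with $B/n-(\ln n)/(2c)$ samples. Its $j$th use, for $j\ge2$, earns it
$$\frac{1-\theta}{c}\,\ln\frac{j}{j-1}$$
more. Here $\theta=\ln\mathrm{GM}(\text{current reaches})/\ln n$, with nodes yet to arrive counted as having reach one. We average the values of $\theta$ just before and just after the use.

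The quantity $\theta$ acts as a clock. As it advances, the offline optimum worsens, and the policy can afford to pay less for new dependents. Three refinements of this rule give the sharp power of $\ln n$.

## 5 Allocation under a Fixed Target

Offline, the error rate $\delta/w_u$ is optimal for target $\delta$, whatever the rest of the graph looks like. An online policy need only hedge against the growth of each node's own reach.

**Theorem 4 (Logarithmic law).** *Let $0<\delta\le1$. The optimal ratio of a fixed-target policy is $(1+o(1))\ln n$ on DAGs and $(e^{-1}+o(1))\ln n$ on trees. Keeping the error of a node of current reach $j$ at $\delta/(jH_n)$ gives ratio exactly $H_n$.*

The overhead is $c^{-1}(\ln\ln n+o(1))$ samples per node on DAGs, and $1/c$ less on trees. In a DAG, almost all reaches can grow by a large factor simultaneously. In a tree they cannot, which lets the policy correct its spending as it goes.

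## 6 When Extra Budget Replaces the Graph

**Theorem 5 (Factor two).** *Let $B=\beta n/c$.*

1. *Give each node $B/n+c^{-1}\ln(\text{current reach})$ samples. On every DAG that is unclipped at $B$, this policy spends at most $2B$ and has $\mathcal L\le L\le L^\star(G,B)$.*
2. *Fix $\beta\ge4$ and assume independent node errors. If a deterministic policy has $\mathcal L\le L^\star(G,B)$ on every $n$-node tree that is unclipped at $B$, then on one such tree it spends at least*
$$\Big(2-\frac{2+\ln(2\beta)}{\beta}-o(1)\Big)B.$$

The lower bound applies to policies that match either the surrogate optimum or the true optimum. It uses a constant number of samples per node, and the factor approaches two as that constant grows.

## 7 Discussion

**What is the graph worth?** The AM/GM law measures the value of using a known graph. Our bounds measure the value of knowing it early. A system that can revisit components and promises a loss level pays about $c^{-1}\ln\ln n$ extra samples per node. Promising a total spend raises the equivalent worst-case price to about $(2c)^{-1}\ln n$.

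**Limitations.** The results are worst-case bounds, and we report no experiments. They do not cover unequal rates, error floors, or feedback from votes and tests. The refined policy in Theorem 3 is analyzed only for very large $n$, whereas the $\sqrt n$, $H_n$, and factor-two guarantees are non-asymptotic. We assume that later outputs benefit from a top-up, as they do when they call the current version of a function. If they read stale values, each $S_t$ can only increase. The lower bounds then persist, but the upper bounds that use top-ups may fail.

## A Proofs

Write $\Lambda=\ln n$. In asymptotic arguments $n$ is sufficiently large.

We rescale errors to $x=e^\beta\varepsilon$ for a fixed budget and $x=\varepsilon/\delta$ for a fixed target. Let $x_u[j]$ be the value at the $j$th use of $u$, let $x_u$ be its final value, and put $X_u=\sum_{j\le w_u}x_u[j]$. Samples cannot be withdrawn, so $x_u\le x_u[j]$ and $w_ux_u\le X_u$. By the equality case of (1), the two problems become:

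$$\text{Budget:}\quad\sum_u\ln x_u\ge0,\qquad\text{ratio on }G=\frac{\sum_uX_u}{n\,\mathrm{GM}(w)}.\tag{2}$$

$$\text{Target:}\quad\sum_uX_u\le n,\qquad n\ln(\text{ratio on }G)=\sum_u\ln\frac1{w_ux_u}.\tag{3}$$

Sample counts are nonnegative provided $x\le n$ in (2) and $x\le1$ in (3).

### A.1 Lemma 1

Replace each cumulative sample count by its expectation. The result is online and nondecreasing in time, and it has no top-ups if the original has none. Convexity of $e^{-cb}$ proves part 1.

For part 2, let $p_t$ be the probability that output $t$ is corrupted. Independence gives $p_t\ge1-e^{-S_t}$, so $S_t\le p_t/(1-p_t)$. Any deterministic allocation with $\mathcal L\le1/n$, online or offline, therefore has $\mathcal L\le L\le\mathcal L/(1-1/n)$.

If $\beta\ge4\Lambda$, then $\mathcal L^\star\le L^\star\le n^{-2}$. The comparison thus applies to both offline optima and to every policy whose ratio under either loss is at most $n$. This suffices, because uniform allocation has surrogate ratio $o(n)$ by Theorem 2.

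If $\delta\le n^{-2}$, the comparison applies to every policy meeting either target, and to the offline optima at its spend. A surrogate target $\delta$ implies true target $\delta$, and a true target $\delta$ implies surrogate target $\delta/(1-1/n)$. The bounds of Theorem 4 are uniform in $\delta$, which finishes the proof. □

### A.2 Theorem 2

Let $d_t=n-t+1$. Then $w_t\le d_t$ and $\mathrm{GM}(d)=(1+o(1))n/e$. Concavity of the logarithm gives
$$\ln w\ge(w-1)(\ln d)/d\qquad(1\le w\le d).\tag{4}$$

**Upper bounds.** Take $x_t=\mathrm{GM}(d)/d_t$, which meets the budget. Put $z_t=w_t/d_t\le1$ and $p=\mathrm{AM}(z)$. The ratio is $p\,\mathrm{GM}(d)/\mathrm{GM}(w)$. By (4),
$$\ln\mathrm{GM}(w)\ge p\Lambda-\frac1n\sum_tz_t\ln\frac n{d_t}-o(1)\ge p\Lambda-\sqrt{2p}-o(1).$$
The last step is Cauchy–Schwarz, with $z_t^2\le z_t$ and $\frac1n\sum_t\ln^2(n/d_t)\le\int_0^1\ln^2s\,ds=2$. Since $\sqrt{2p}\le p\sqrt\Lambda+1/(2\sqrt\Lambda)$, the ratio is at most
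$$(1+o(1))\,\frac ne\,p\,e^{-p(\Lambda-\sqrt\Lambda)}\le(1+o(1))\frac n{e^2\Lambda}.$$

For uniform allocation put $a=\mathrm{AM}(w)$. Applying (4) with $d=n$ bounds the ratio by $ae^{-(a-1)\Lambda/n}\le(1+o(1))n/(e\Lambda)$.

**Lower bound.** Mark node 1, and mark each other node independently with probability $1/\Lambda$. Attach each node $t\ge2$ to the latest marked node before it. Then $w_t=d_t$ if $t$ is marked and $w_t=1$ otherwise.

The value $x_t$ depends only on earlier marks, so it is independent of $w_t$. Jensen's inequality and the budget give $\sum_t\ln\mathbb E x_t\ge0$. For a policy of ratio $R$, AM–GM now gives
$$R\;\mathbb E\,\mathrm{GM}(w)\ge\frac1n\sum_t\mathbb Ex_t\,\mathbb Ew_t\ge\frac{\mathrm{GM}(d)}\Lambda.$$
The reaches are independent, so
$$\mathbb E\,\mathrm{GM}(w)\le n^{1/n}\Big(1+\frac{n^{1/n}-1}\Lambda\Big)^n=e+o(1).$$
Hence $R\ge(1-o(1))n/(e^2\Lambda)$. □

### A.3 Theorem 3: Lower Bound

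Let $m=\lceil\Lambda/3\rceil$ and write $n-1=\ell_1+\dots+\ell_m$ with $\ell_k=n/m+O(1)$. For $0\le k\le m$, define a tree $T_k$ as follows. The root arrives first. Paths of $\ell_1,\dots,\ell_k$ nodes follow in turn, each hanging from the root. All remaining nodes are leaves attached to the root.

Let $\Gamma_k$ be the geometric mean reach of $T_k$, and put $s=\ln(n/(em))$. Stirling's formula gives $\ln\ell_i!=ns/m+O(\Lambda)$. Uniformly in $k$,
$$\ln\Gamma_k=\frac1n\Big(\Lambda+\sum_{i\le k}\ln\ell_i!\Big)=\frac{ks}m+o(1).$$

Run a policy of ratio $R$ on $T_m$. Through the end of path $k$, this run coincides with the run on $T_k$. All uses of the nodes of path $k$ have occurred by then. Their final values on $T_m$ therefore satisfy $\sum_{u\in\text{path }k}w_ux_u\le Rn\Gamma_k$, and AM–GM gives
$$\sum_{u\in\text{path }k}\ln x_u\le\ell_k\ln\frac{Rn\Gamma_k}{\ell_k}-\ln\ell_k!.$$
The root's first use similarly gives $x_1\le Rn\Gamma_0$. Sum these bounds, divide by $n$, and apply the budget constraint:
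$$0\le\ln R+\ln m+\frac{m+1}{2m}\,s-s+o(1).$$
Since $s/(2m)\to3/2$,
$$R\ge(1-o(1))\frac{e^{s/2-3/2}}m=\big(3^{3/2}e^{-2}-o(1)\big)\frac{\sqrt n}{\Lambda^{3/2}}.\qquad\square$$

### A.4 Theorem 3: Upper Bounds

**The clock.** Fix an integer $W\ge2$, put $\omega=\ln W$, and fix an increasing integrable function $g:(0,1]\to(-\infty,1]$. A clock starts at zero. At each arrival, process the uses it causes in any order. For $2\le j\le W$, the $j$th use of $u$ advances the clock by $\ln(j/(j-1))/(n\omega)$, and the interval traversed is assigned to $u$. Other uses do not move the clock.

Let $I_u(j)$ be the union of the intervals assigned by the first $j$ uses of $u$, and define
$$y_u(j)=n\omega\int_{I_u(j)}g.$$
Write $I_u$ and $y_u$ for the final values, and $\tau$ for the final clock reading. The sets $I_u$ partition $[0,\tau]$ up to endpoints, and $|I_u|=\ln\min(w_u,W)/(n\omega)\le1/n$. Hence
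$$\tau\le1,\qquad W^\tau\le\mathrm{GM}(w),\qquad\ln\min(j,W)-y_u(j)=n\omega\int_{I_u(j)}(1-g).\tag{5}$$
The last quantity is nonnegative and nondecreasing in $j$.

**Lemma 6 (Charging uses to the clock).** *Let $Q(s)=\int_0^\omega e^{a\max(s,0)}\,da$. On every DAG,*
$$\sum_u\ \sum_{j\le\min(w_u,W)}\frac{e^{y_u(j)}}j\le n+n\int_0^\tau Q(g(\theta))\,d\theta.$$

*Proof.* First uses contribute $n$. Fix $u$ with $k=\min(w_u,W)\ge2$, and let $\bar g$ be the mean of $g$ on $I_u$. The set $I_u(j)$ is an initial part of $I_u$ and $g$ increases, so $y_u(j)\le\bar g\ln j$ for $j\le k$. By Jensen's inequality,
$$\sum_{j=2}^k\frac{e^{y_u(j)}}j\le\frac1{|I_u|}\int_{I_u}\sum_{j=2}^kj^{g(\theta)-1}\,d\theta.$$
For $s\le1$,
$$\sum_{j=2}^kj^{s-1}\le\int_1^kr^{s-1}\,dr\le\int_0^{\ln k}e^{a\max(s,0)}\,da\le\frac{\ln k}\omega\,Q(s)=n|I_u|\,Q(s).$$
Substitute this bound and sum over $u$. □

**Ratio $\sqrt n$.** Take $W=n$, $g(\theta)=\theta$, and $x_u[j]=\sqrt n\,e^{y_u(j)}/j$. This is the policy of Section 4. By (5), its values never increase and
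$$\sum_u\ln\frac{\sqrt n}{x_u}=n\Lambda\int_0^\tau(1-\theta)\,d\theta\le\frac{n\Lambda}2,$$
so it meets the budget. Since $Q(\theta)\le\Lambda n^\theta$, Lemma 6 gives $\sum_uX_u\le\sqrt n\cdot n\cdot n^\tau\le\sqrt n\cdot n\,\mathrm{GM}(w)$.

**The refined policy.** Now take
$$W=\lceil n/\Lambda\rceil,\qquad g(\theta)=\theta-\frac1{\omega\,\theta^{2/3}},\qquad K=e^8\sqrt W.$$
Call $u$ *saturated* once it has had $W$ uses. From then on $y_u$ is fixed and known. Each node has a surcharge $\sigma_u$, initially zero. At every arrival, after the clock has moved to its new reading $\theta$, each node saturated at an earlier arrival has its surcharge increased by
$$W^{-1}e^{(y_u-\omega\theta)/2}.$$
Before the output is delivered, each node of current reach $j$ is set to the value $Kz_u$, where
$$z_u=e^{-\sigma_u}\min\Big\{e^{-\sqrt\omega},\ \frac{e^{y_u(j)}}{\min(j,W)}\Big\}.$$
These values never increase and are at most $K\le n$.

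For a saturated node, $|I_u|=1/n$ and $y_u$ is the mean of $\omega g$ on $I_u$. Jensen's inequality and $g(s)\le s$ show that at any clock reading $\theta$,
$$\sum_{u\text{ saturated}}e^{(y_u-\omega\theta)/2}\le n\int_0^\theta e^{\omega(s-\theta)/2}\,ds\le\frac{2n}\omega.\tag{6}$$

**Budget.** By (6), each arrival adds at most $2n/(\omega W)\le4$ to the total surcharge. Enlarge the sets $I_u$ to a partition of $[0,1]$ into $n$ sets of measure $1/n$. Using (5), $g\le1$, and Jensen's inequality on each set, the final values satisfy
$$\frac1n\sum_u\ln\frac1{z_u}\le4+\int_0^1\max\{\sqrt\omega,\ \omega(1-g(\theta))\}\,d\theta.$$
The integrand is at most $\omega(1-\theta)+\theta^{-2/3}+\max\{0,\sqrt\omega-\omega(1-\theta)\}$. The right side is therefore at most $4+\omega/2+3+1/2\le\ln K$, so the policy meets the budget.

**Uses after the $W$th.** Write $z_u[j]$ for $z_u$ at the $j$th use. For a saturated node put $r_u=W^{-1}e^{(y_u-\omega\tau)/2}$. At its $(W+i)$th use, $\sigma_u\ge ir_u$. Hence
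$$\sum_{j>W}z_u[j]\le\frac{e^{y_u}}W\sum_{i\ge1}e^{-ir_u}\le\frac{e^{y_u}}{Wr_u}=W^\tau e^{(y_u-\omega\tau)/2}.$$
By (6), these uses contribute at most $2nW^\tau/\omega$ in total.

**The first $W$ uses.** We show that these contribute at most $4nW^\tau/\omega$.

Suppose first that $W^\tau<\omega^2$, and put $\kappa=\omega^{-2/5}$. Then $\tau<2\ln\omega/\omega$, so throughout $(0,\tau]$,
$$g\le\frac{2\ln\omega}\omega-\omega^{-1/3}(2\ln\omega)^{-2/3}\le-\kappa.$$
For $j\le W$ this gives $z_u[j]\le\min\{e^{-\sqrt\omega},j^{-1-\kappa}\}$. Bounding the minimum by the geometric mean with weights $\kappa/4$ and $1-\kappa/4$ gives $z_u[j]\le e^{-\kappa\sqrt\omega/4}j^{-1-\kappa/2}$. Each node therefore contributes at most $e^{-\omega^{1/10}/4}(1+2/\kappa)\le1/\omega$.

Now suppose $W^\tau\ge\omega^2$. If $g(\theta)\le\theta/2$, then $Q(g(\theta))\le\omega W^{\theta/2}$. Otherwise
$$Q(g(\theta))\le\frac{W^{g(\theta)}}{g(\theta)}\le2\theta^{-1}e^{-\theta^{-2/3}}W^\theta\le W^\theta,$$
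because $\sup_{r>0}r^{3/2}e^{-r}=(3/(2e))^{3/2}<1/2$. Lemma 6 bounds the contribution by
$$n\big(1+2W^{\tau/2}+W^\tau/\omega\big)\le4nW^\tau/\omega.$$

Adding the two kinds of uses gives $\sum_uX_u\le6KnW^\tau/\omega$. By (2) and (5), the ratio is at most $6K/\omega=O(\sqrt n/\Lambda^{3/2})$. □

### A.5 Theorem 4: DAGs

The rule $x_u[j]=1/(jH_n)$ has $X_u\le1$ and $w_ux_u=1/H_n$. By (3), it meets the target with ratio $H_n$.

For the lower bound, let $W=\lceil n/\Lambda\rceil$ and $N=n-W$. For $1\le k\le W$, the graph $G_k$ begins with $N$ parentless nodes, called sources. Next come $k-1$ nodes whose parents are all the sources. The remaining nodes are isolated.

Let $a_j$ be the mean of $x_u[j]$ over the sources in the run on $G_W$. For $j\le k$ it has the same value on $G_k$. The target gives $\sum_{j\le W}a_j\le n/N$, so some $k$ has $ka_k\le n/(NH_W)$.

On this $G_k$, each source has reach $k$, and the other $W$ nodes satisfy $\sum w_ux_u\le n$. Applying AM–GM to the two groups, a policy of ratio $R$ has
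$$n\ln R\ge N\ln\frac{NH_W}n-W\ln\frac nW=n(\ln\Lambda-o(1)).\qquad\square$$

### A.6 Theorem 4: Lower Bound on Trees

Keep $W=\lceil n/\Lambda\rceil$, and define
$$q_j=\frac{H_n-H_{j-1}}{H_n},\qquad p_j=q_j-q_{j+1}=\frac1{jH_n}.$$
Put $h_j=p_j/q_j$ for $j\le W$ and $h_j=0$ for $j>W$. This sequence is nonincreasing, because $1/h_{j+1}-1/h_j=H_n-H_j-1\ge0$ for $j<W$.

**A backtracking tree.** Maintain a path of *open* nodes starting at the root. Each new node attaches to the last open node and becomes open. After its output is delivered, draw a fresh uniform $\zeta\in(0,1)$. Close every open non-root node whose current reach $j$ satisfies $h_j\ge\zeta$.

Reach decreases along the open path, so the nodes just closed form a final segment of it. Thus every node that stays open is used by the next arrival, and a closed node is never used again.

Fix $2\le u\le n-2W$. For $j\le W$, given the whole history through a $j$th use of $u$, that use is the last with probability $h_j$. In particular, $\Pr(w_u\ge j)=q_j$. If $w_u>W$, then $u$ never closes and $w_u>2W$.

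**The cost of a node.** For every node $v$, put $C_v=X_v-\ln(w_vx_v)$. Since $X_v\ge w_vx_v$, we have $C_v\ge1$. For the fixed node $u$, if $w_u=j\le W$, then
$$C_u\ge\sum_{i\le j}x_u[i]-\ln(jx_u[j]).$$
If $w_u>2W$, then
$$C_u\ge\sum_{i\le W}x_u[i]+\tfrac12w_ux_u-\ln(w_ux_u)\ge\sum_{i\le W}x_u[i].$$
Take expectations, conditioning on the history at each use. The function $x-h\ln x$ is minimized at $x=h$, so
$$\begin{aligned}\mathbb EC_u&\ge\sum_{j\le W}\mathbb E\Big[\mathbf 1_{\{w_u\ge j\}}\big(x_u[j]-h_j\ln(jx_u[j])\big)\Big]\\&\ge\sum_{j\le W}q_jh_j\big(1-\ln(jh_j)\big)=\sum_{j\le W}p_j(1+\ln H_n+\ln q_j).\end{aligned}$$
We have $\sum_{j\le W}p_j\ln q_j\ge\int_0^1\ln q\,dq=-1$ and $\sum_{j\le W}p_j=1-O(\ln\Lambda/\Lambda)$. Hence $\mathbb EC_u\ge\ln\Lambda-o(1)$.

This bound covers all but an $O(1/\Lambda)$ fraction of the nodes, and the others have positive cost. By (3), a policy of ratio $R$ has $\sum_vC_v\le n(1+\ln R)$ on every tree. Therefore $\ln R\ge\ln\Lambda-1-o(1)$. □

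### A.7 Theorem 4: Upper Bound on Trees

Put $A=\Lambda+\sqrt\Lambda$ and $D=\ln A+1/A$, and define
$$h(j)=\frac1{j(A-\ln j)},\qquad f(w)=\sum_{j\le w}h(j).$$
The function $h$ decreases on $[1,n]$, so comparison with its integral gives $f(w)\le D-\ln(A-\ln w)$. For $1\le w'\le w\le n$ we obtain
$$0\le f(w)\le D,\qquad f(w)-\ln(wh(w))\le D,\qquad f(w)-f(w')\le\frac{\ln(w/w')}{\sqrt\Lambda}.\tag{7}$$

**Policy.** Divide the arrivals into $m=\lceil\Lambda\rceil$ consecutive epochs, with epoch $i$ containing a fraction $\alpha_i\le2/m$ of the nodes. A node born in epoch $i$ follows $x_u[j]=\lambda_ih(j)$ for its whole life. Let $w'_u$ be its reach at the end of that epoch, and let $Y_i\in[0,D]$ be the mean of $f(w'_u)$ over the epoch. Set
$$U_i=\sum_{k\le i}\alpha_k(\lambda_kY_k-1),\qquad V_i=\sum_{k\le i}\alpha_k(1-Y_k-\ln\lambda_k),$$
and choose $\lambda_i=\exp\big(\sqrt m\,(V_{i-1}-U_{i-1})\big)$. This value is known when epoch $i$ starts, and $\lambda_1=1$.

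**The multipliers stay bounded.** We have
$$\ln\lambda_{i+1}-\ln\lambda_i=\sqrt m\,\alpha_i\,(2-Y_i-\lambda_iY_i-\ln\lambda_i).$$
While $\ln\lambda_i\in[-2D-1,3]$, this step has magnitude $O(D/\sqrt m)\le1$. It is nonpositive if $\ln\lambda_i\ge2$ and nonnegative if $\ln\lambda_i\le-2D$. By induction, $\ln\lambda_i$ never leaves the interval.

**Both sums stay small.** Let $\Phi_i=e^{\sqrt mU_i}+e^{\sqrt mV_i}$. Each exponent changes by $O(D/\sqrt m)$ per epoch. Using $e^s\le1+s+s^2$ for $|s|\le1$ and the definition of $\lambda_i$,
$$\Phi_i\le\big(1+O(D^2/m)\big)\Phi_{i-1}+\sqrt m\,\alpha_i\,e^{\sqrt mU_{i-1}}\big[(\lambda_iY_i-1)+\lambda_i(1-Y_i-\ln\lambda_i)\big].$$
The bracket equals $\lambda_i-1-\lambda_i\ln\lambda_i\le0$. Hence $\Phi_m\le2e^{O(D^2)}$, and both $U_m$ and $V_m$ are at most $O(D^2/\sqrt m)=o(1)$.

**Few reaches grow late.** Call $u$ *bad* if $w_u>\Lambda^2w'_u$. Within one epoch, select the bad nodes that have no bad proper ancestor born in that epoch. Since the graph is a tree, their final subtrees are disjoint. Their values $w'_u$ therefore sum to at most $n/\Lambda^2$. Every bad node of the epoch lies in one of these subtrees by the end of the epoch. So there are at most $mn/\Lambda^2$ bad nodes overall.

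**Loss and spend.** By (7) and $\lambda_i\le e^3$,
$$\frac1n\sum_uX_u\le1+U_m+e^3\Big(\frac{2\ln\Lambda}{\sqrt\Lambda}+\frac{mD}{\Lambda^2}\Big)\le1+\xi_n,$$
where $\xi_n\ge0$ depends only on $n$ and tends to zero. By (7) and $f(w_u)\ge f(w'_u)$,
$$\frac1n\sum_u\ln\frac1{w_ux_u}\le D-\sum_i\alpha_i(Y_i+\ln\lambda_i)=D-1+V_m\le\ln\Lambda-1+o(1).$$
Divide every $x_u[j]$ by $1+\xi_n$, leaving the recursion for $\lambda_i$ unchanged. The resulting values are at most $e^3/A\le1$ and meet the target. By (3), the ratio is at most $(e^{-1}+o(1))\Lambda$. □

### A.8 Theorem 5

**Part 1.** The spend is $B+(n/c)\ln\mathrm{GM}(w)$, which is at most $2B$ on an unclipped instance. The surrogate loss is
$$e^{-\beta}\sum_uH_{w_u}\le ne^{-\beta}\big(1+\ln\mathrm{GM}(w)\big)\le ne^{-\beta}\,\mathrm{GM}(w)=L^\star(G,B).$$

**Part 2.** Put $\beta'=\beta-\ln(2\beta)>0$, $\ell=\lfloor\beta'n/\Lambda\rfloor$, $k=\lceil n/\beta\rceil$, and $N=n-\ell-k$. The tree $T$ begins with a star on $N$ nodes. A path of $\ell$ nodes then hangs from the root, and $k$ leaves attach to the last node of the path.

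The first $N$ arrivals coincide with those of the $n$-node star. That star is unclipped for large $n$ and has $L^\star=n^{1+1/n}e^{-\beta}$. Output $t$ is corrupted with probability at least $\varepsilon_t(t)$, so $\sum_{t\le N}\varepsilon_t(t)\le n^{1+1/n}e^{-\beta}$. By AM–GM and $N/n\to1-1/\beta$, these nodes receive at least
$$\frac Nc\Big(\beta+\ln\frac Nn-o(1)\Big)\ge\frac nc(\beta-2)$$
samples.

The tree $T$ has $\ell+1$ non-leaves, so $\ln\mathrm{GM}(w)\le(\ell+1)\Lambda/n\le\beta'+o(1)$. It is therefore unclipped, with
$$L^\star(T,B)\le(1+o(1))\frac n{2\beta}\le0.6\,k.$$
One of the last $k$ outputs must then be corrupted with probability at most $0.6<1-1/e$. By independence, this output has $S_t\le1$. It uses every node of the path, so by AM–GM the path has received at least
$$\frac{\ell\ln\ell}c=\frac nc(\beta'-o(1))$$
samples. The total spend on $T$ is at least $(n/c)\big(2\beta-\ln(2\beta)-2-o(1)\big)$, as claimed. □
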